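# Tailored Simulators: The Sample Complexity of Policy-Dependent World Models for Interactive Recommendation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender can be trained without disturbing customers by planning in a simulator fitted to logged sessions. No practical simulator is right everywhere, so Pseudo Dyna-Q and later methods refit the simulator for each policy, hoping that it need only be right where that policy goes. Existing guarantees use session-level importance weights, which grow exponentially with the horizon, or rely on accurate marginal weights.

We determine how much data this idea requires. Suppose every candidate policy has a simulator in a given class with on-policy error $\varepsilon$. Let $H$ be the horizon, $B$ the one-step importance ratio and $C$ the state concentrability. Suppose the logged state frequencies are known to KL divergence $\kappa$. Up to polynomial factors, the minimax number of sessions needed for error $\delta$ is
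$$B^{\Theta(\theta H)},\qquad \theta=\min\Big\{1,\ \frac1\delta\Big(\varepsilon+\frac{C\kappa}{\log(e+C\kappa/\varepsilon)}\Big)\Big\}.$$
Exactly tailored simulators therefore give polynomial sample complexity, with no globally correct model and no knowledge of marginal weights. Approximately tailored simulators cannot be matched within a constant factor without exponentially many sessions, even when the logged frequencies are known. This last barrier disappears if error is measured on the simulator's own sessions, and we determine the exponent in that case too.

**CCS CONCEPTS:** Information systems → Recommender systems; Theory of computation → Sequential decision making.

**KEYWORDS:** Customer Simulator, Model-Based Reinforcement Learning, Offline Policy Learning, Misspecification

## 1 INTRODUCTION

An interactive recommender changes the customer it serves: each item affects what the customer wants next and whether the customer stays. Learning such effects by live experiment is costly. A common alternative is to fit a customer simulator, or *world model*, to logged sessions and to optimize the policy inside it.

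A simulator can be used in two ways. A *fixed* simulator is fitted once and serves all policies. If the model class contains the real environment, polynomially many sessions suffice to compete with every policy that the logs cover [14]. A *tailored* simulator is fitted for one policy. Zou et al. [18] advocated this second approach in Pseudo Dyna-Q (PDQ), which refits the world model with clipped importance weights whenever the policy changes. Its appeal is that each policy may have a good simulator even when no simulator is good for all of them.

However, the existence of a tailored simulator does not mean that the logs identify it. Zou et al. express their error bound through a divergence between state–item frequencies, which can stay small over long sessions. Their weights are products of one-step ratios, and their bound does not control the bias from clipping these products. Marginal weights avoid the products [11], but depend on the unknown environment. This leaves the question behind the method open: *if every policy has a good simulator, how many logged sessions are needed to benefit from it?*

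We answer this question up to a constant factor in the exponent. Our contributions are as follows:

- We give an algorithm, *blockwise elimination*, that compares simulators only where both predict that the policy goes. If every candidate policy has an exact simulator, it competes with every covered candidate from polynomially many sessions.
- We prove a matching lower bound for all algorithms, using two items and two simulators. Even with known logged frequencies, coming within a factor $A$ of the tailored error takes $B^{\Theta(H/A)}$ sessions.
- We identify how simulator accuracy trades against knowledge of the logs. A better tailored simulator compensates for a poor frequency model, but only logarithmically.

## 2 PRELIMINARIES

**Online interactive recommendation.** A session $\xi=(s_1,i_1,\dots,i_H,s_{H+1})$ alternates states and items from finite sets, with $s_1$ fixed. The state is the output of a state tracker and includes the latest feedback. We assume that it is Markov. The number of states does not enter our upper bounds.

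A world model $M$ is a family of kernels $M_t(\cdot\mid s,i)$, and $P$ denotes the real environment. A policy $\pi$ is a family of distributions $\pi_t(\cdot\mid s)$. We write $M^\pi$ for the law of a session and $\rho^\pi_{M,t}$ for the law of $s_t$. A known function $R(\xi)\in[0,1]$ gives the return, for example the normalized discounted number of clicks. Set
$$\eta(\pi;M)=\mathbb E_{M^\pi}R,\qquad \eta(\pi)=\eta(\pi;P).$$
Total variation distance is written $\mathrm{TV}$, and logarithms are natural.

**Offline learning task.** The learner receives $N$ independent sessions from a known logging policy $\pi_b$. Their state frequencies $\mu_t=\rho^{\pi_b}_{P,t}$ are unknown. The learner has a finite class $\mathcal M$ of simulators and a finite class $\Pi$ of policies. It also has a *frequency model*: distributions $m_t$ over states, with $m_1=\mu_1$. We assume:

**(A1)** $\pi_t(i\mid s)\le B\,\pi_{b,t}(i\mid s)$ for all $\pi\in\Pi$ and all $t,s,i$.

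**(A2)** $\mathrm{KL}(\mu_t\|m_t)\le\kappa$ for all $t$.

The value $\kappa=\infty$ means that nothing is known about the frequencies. A policy is *covered* if $\rho^\pi_{P,t}\le C\mu_t$ for all $t$. The learner does not know which policies are covered.

The learner's output is *$\delta$-accurate* if it consists of simulators $\hat M_\pi$ and a policy $\hat\pi$ such that, for every covered $\pi\in\Pi$,
$$\mathrm{TV}\big(P^\pi,\hat M_\pi^\pi\big)\le\delta\qquad\text{and}\qquad \eta(\hat\pi)\ge\eta(\pi)-\delta. \tag{1}$$

## 3 POLICY LEARNING FOR RECOMMENDER VIA TAILORED SIMULATORS

### 3.1 World Model Learning

**3.1.1 The Error Function.** Let $\Delta_t=\mathrm{TV}\big(P_t(\cdot\mid s_t,i_t),M_t(\cdot\mid s_t,i_t)\big)$ be the one-step error. It can be accumulated along real sessions or along simulated ones:
$$\ell_{\rm real}(\pi;M)=\mathbb E_{P^\pi}\sum_{t=1}^H\Delta_t,\qquad \ell_{\rm pseudo}(\pi;M)=\mathbb E_{M^\pi}\sum_{t=1}^H\Delta_t.$$
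The objective of PDQ is of the first kind. Coupling the two processes step by step shows that each error bounds $\mathrm{TV}(P^\pi,M^\pi)$. Our last assumption says that tailoring is possible.

**(A3)** Every $\pi\in\Pi$ has an unknown $M_\pi\in\mathcal M$ with $\ell(\pi;M_\pi)\le\varepsilon$.

We call this *real tailoring* if $\ell=\ell_{\rm real}$ and *pseudo tailoring* if $\ell=\ell_{\rm pseudo}$.

Even at $\varepsilon=0$, (A3) is weaker than $P\in\mathcal M$. For example, take two items with different click rates and simulators that ignore the item. Each of the two constant policies has an exact simulator, although no single simulator can rank them.

**3.1.2 The Error Bound and Its Induced Weights.** Define
$$\theta_{\rm real}=\min\Big\{1,\ \frac{\varepsilon}{\delta}+\frac{C\kappa}{\delta\log(e+C\kappa/\varepsilon)}\Big\},\qquad \theta_{\rm pseudo}=\min\Big\{1,\ \frac{C\kappa}{\delta\log(\delta/\varepsilon)}\Big\}. \tag{2}$$
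Both are $0$ if $\varepsilon=0$, and both are $1$ if $\varepsilon>0$ and $\kappa=\infty$. The learner knows $B,C,\varepsilon,\kappa$. All proofs are in the Appendix.

**Theorem 3.1.** *Let $B\ge2$, $C\ge1$, $0<\delta\le1/16$ and $0\le\varepsilon\le10^{-4}\delta$. Fix either kind of tailoring, and let $\theta$ be the corresponding quantity in (2).*

*(a) Let $k=\min\{H,\max\{1,\lceil3200\,\theta H\rceil\}\}$. Under (A1)–(A3), Algorithm 1 is $\delta$-accurate with probability at least $1-\zeta$ whenever*
$$N\ \ge\ \frac{800\,C H B^{k}}{\delta^2}\log\frac{4|\Pi||\mathcal M|}{\zeta}. \tag{3}$$

*(b) Suppose $4\le C\le B^{H/4}$ and $\theta H\ge112$. There is a task with two items, two simulators and two policies for which the following holds. If*
$$N\ \le\ \frac{C}{60\,\delta}\,B^{\theta H/56-2}, \tag{4}$$
*then every learner fails with probability greater than $1/4$ in some environment that satisfies (A1)–(A3) and in which both policies are covered. This holds even if the learner only has to estimate one policy's value within $\delta$. It also holds if the learner only has to output a policy with regret at most $\delta$.*

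When $\theta H<112$, the bound (3) is already polynomial. The condition $C\le B^{H/4}$ only excludes exponentially poor coverage.

The algorithm divides a session into $J=\lceil H/k\rceil$ blocks, starting at times $t_j=1+(j-1)k$. Inside a block it uses ordinary importance weights. At the start of a block it uses a state weight that depends on the policy $\pi$ and on the two simulators $M,M'$ being compared:
$$\lambda_j(s)=\min\big\{\rho^\pi_{M,t_j}(s),\ \rho^\pi_{M',t_j}(s)\big\},\qquad \tilde w_j(s)=\min\Big\{C,\ \frac{L\,\lambda_j(s)}{m_{t_j}(s)}\Big\}. \tag{5}$$
We set $\tilde w_j=0$ where $\lambda_j=0$, and $\tilde w_j=C$ where $m_{t_j}=0<\lambda_j$.

Taking the minimum in $\lambda_j$ means that neither simulator is judged on states it does not generate. The inflation factor $L\ge1$ protects states that are rarer in the logs than $m$ predicts. Clipping limits the influence of states that are more common than predicted. The next lemma quantifies the last two effects.

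**Lemma 3.2.** *Omit the time indices. For all $L,T\ge1$, at every state,*
$$\min\{\lambda,C\mu\}-C\mu\mathbf 1\{L\mu<m\}\ \le\ \mu\tilde w\ \le\ TL\lambda+C(\mu-Tm)_+. \tag{6}$$
*If $\mathrm{KL}(\mu\|m)\le\kappa$, $L\ge e$ and $T>1$, then*
$$\sum_s\Big[\mu\mathbf 1\{L\mu<m\}+(\mu-Tm)_+\Big]\ \le\ \frac{4\kappa}{L}+\frac{\kappa}{\log T}. \tag{7}$$

### 3.2 Policy Learning

Fix $\pi$ and an ordered pair $(M,M')$. Let $y_j$ be the items and resulting states in block $j$. Write $M_{j,s}$ for the law of $y_j$ under $M$ and $\pi$, started from $s_{t_j}=s$. Define
$$g_j(s)=\mathrm{TV}(M_{j,s},M'_{j,s}),\qquad A_{j,s}=\{y:M'_{j,s}(y)>M_{j,s}(y)\},$$
$$c_{j,s}=\tfrac12\big(M_{j,s}(A_{j,s})+M'_{j,s}(A_{j,s})\big),\qquad w_j(s)=\tilde w_j(s)\,\mathbf 1\{g_j(s)\ge\delta/(4J)\}.$$
Let $\omega_j\le B^k$ be the product of the ratios $\pi_t(i_t\mid s_t)/\pi_{b,t}(i_t\mid s_t)$ over block $j$. The evidence that one logged session gives for $M'$ against $M$ is
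$$Y=\sum_{j=1}^J w_j(s_{t_j})\,\omega_j\,\Big(\mathbf 1\{y_j\in A_{j,s_{t_j}}\}-c_{j,s_{t_j}}\Big). \tag{8}$$
Let $\bar Y_\pi(M,M')$ be its average over the logs.

> **Algorithm 1: Blockwise elimination.**
>
> **Input:** logs, $\Pi$, $\mathcal M$, $m$, $C$, $\delta$, $k$, $L$.
>
> 1. For each $\pi\in\Pi$, let $\mathcal V(\pi)$ be the set of $M\in\mathcal M$ with $\bar Y_\pi(M,M')\le\delta/20$ for all $M'\in\mathcal M$.
> 2. Let $\hat M_\pi$ be any member of $\mathcal V(\pi)$. Report failure if this set is empty.
> 3. Let $\hat\pi$ maximize $\min_{M\in\mathcal V(\pi)}\eta(\pi;M)$ over $\Pi$.

Appendix C gives the choice of $L$. To state a guarantee for general parameters, let
$$e_j(s)=\mathrm{TV}\big(P_{j,s},(M_\pi)_{j,s}\big),\qquad E(\pi)=\sum_{j,s}\rho^\pi_{M_\pi,t_j}(s)\,e_j(s).$$
Let $\alpha$ be the largest value of the left side of (7) over the times $t_1,\dots,t_J$.

**Proposition 3.3.** *Assume (A1) and (3). Suppose that, for some $T\ge1$,*
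$$\sigma:=TL\max_{\pi\in\Pi}E(\pi)+CJ\alpha\ \le\ \delta/50. \tag{9}$$
*Then, with probability at least $1-\zeta$, (1) holds for every $\pi\in\Pi$ satisfying*
$$\sum_{j,s}\big(\rho^\pi_{P,t_j}(s)-C\mu_{t_j}(s)\big)_+\le\delta/4. \tag{10}$$

Every covered policy satisfies (10).

## 4 A HARD INSTANTIATION

The lower bound uses two explanations of why customers leave. In the first, they leave at a constant rate whatever is recommended. In the second, they leave only when the feed has moved them to a topic they dislike. A logger that changes topics often cannot tell these apart.

The parameters are probabilities $\beta\le p\le\delta$, a number of rounds $J=\lceil6\delta/p\rceil$, a round length $r$ and a number of topics $n$, with $\beta n$ an integer. In this section and in Appendices D and E, $J$ counts rounds. Note that $6\delta\le Jp\le7\delta$.

### 4.1 State Tracker

The items are $0$ and $1$. The logger is uniform at the first step. Afterwards it chooses item $1$ with probability $1/B$, independently at each step. Apart from $s_1$, the states are *gate*, the topics $1,\dots,n$, and the absorbing states *safe*, *out* and *left*. A session has four stages.

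1. At the first step, item $0$ leads to *safe* and item $1$ leads to *gate*.
2. For the next $h=\lceil H/4\rceil$ steps, item $1$ keeps the customer at *gate*. Item $0$ sends the customer to *out* with probability $x$, where $1-(1-1/B)x=(4/C)^{1/h}$. The range of $C$ ensures $x\in[0,1]$. A logged session is still at *gate* after this stage with probability $2/C$.
3. At the *entry step*, a customer at *gate* draws a topic.
4. There are $J$ rounds, each made of $r$ *ordinary steps* and one *checkpoint*. A customer can move to *left* only at a checkpoint. At each step, a customer who stays keeps the topic under item $1$ and redraws it under item $0$.

Any remaining steps leave the state unchanged. Put $\Gamma=1-(1-p)^J$. The return is $1$ if the final state is a topic, $1-\Gamma/2$ if it is *safe*, and $0$ otherwise. The candidates are the constant policies $\pi^0$ and $\pi^1$, and both satisfy (A1).

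### 4.2 The World Models

The class is $\mathcal M=\{M^0,M^1\}$. In both simulators every topic draw is uniform. In $M^1$ the customer leaves with probability $p$ at each checkpoint. In $M^0$ the customer never leaves. The frequency model is $m_t=\rho^{\pi_b}_{M^1,t}$.

### 4.3 The Real Customers

The real environment is either $M^1$ or an environment $P_D$, indexed by a set $D$ of $\beta n$ disliked topics. Let $U_q$ be the law that is uniform on $D$ with probability $q$ and uniform on its complement otherwise. Thus $U_\beta$ is the uniform law. Put $p'=p/(1-1/B)\le2p$. In $P_D$:

- At entry, item $1$ draws from $U_0$ and item $0$ draws from $U_{p'}$.
- At an ordinary step, a redraw has law $U_p$.
- At a checkpoint, the customer leaves exactly when the current topic is in $D$. For a customer who stays, a redraw has law $U_{p'}$.

**Lemma 4.1.** *In all these environments, both candidates are covered, and every policy has state frequencies at most $2CH\mu_t$. In $P_D$, the simulator $M^0$ is exact for $\pi^0$, and*
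$$\ell_{\rm real}(\pi^1;M^0)=\beta,\qquad \ell_{\rm pseudo}(\pi^1;M^0)=(J+1)\beta,\qquad \mathrm{KL}(\mu_t\|m_t)\le\frac{2p}{C}\log\frac p\beta.$$
*The value of $\pi^1$ is $1$ in $P_D$ and $1-\Gamma$ in $M^1$, and $\Gamma>4\delta$.*

**Lemma 4.2.** *Draw $D$ uniformly at random. The laws of $N$ logged sessions under $P_D$ and under $M^1$ are within total variation*
$$\frac{14\,\delta N}{CB^{r}}+\frac{(NH)^2}{\beta n}.$$

## 5 ANALYSIS

Table 1 lists special cases of Theorem 3.1.

**Table 1: Minimax number of sessions, up to factors polynomial in $B$, $C$, $H$, $1/\delta$ and $\log(|\Pi||\mathcal M|)$.**

| Tailoring | Logged frequencies | Sessions |
|---|---|---|
| Exact ($\varepsilon=0$) | unknown | polynomial |
| Either kind, any $\varepsilon>0$ | unknown | $B^{\Theta(H)}$ |
| Real | known | $B^{\Theta(H\varepsilon/\delta)}$ |
| Pseudo | known | polynomial |

### 5.1 The Effectiveness of Refitting

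Exact tailoring is enough for polynomial learning, but PDQ's session-level weights do not achieve this. Take one state per step, a uniform logger on two items, and two simulators that differ only in the final feedback, one of them correct. For a constant policy, the last weight vanishes on all but a $2^{-H}$ fraction of the logs. The weighted losses are therefore tied until $N$ is of order $2^H$. Algorithm 1 needs $O(H/\delta^2)$ sessions.

Under approximate real tailoring, no choice of weights gives a constant-factor guarantee from state coverage and polynomially many sessions. Measuring the tailored error by cross-entropy does not help. In Section 4, the law $P_D^{\pi^1}$ is $(M^0)^{\pi^1}$ conditioned on an event of probability $1-\beta$, so its excess cross-entropy is at most $2\beta$.

### 5.2 Influence of the Frequency Model

In (2), reducing $\varepsilon$ shrinks the frequency term only through a logarithm. Under pseudo tailoring, halving that term requires squaring $\varepsilon/\delta$.

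If (A2) is replaced by $\mathrm{TV}(\mu_t,m_t)\le\kappa$, even this gain disappears. For $\varepsilon>0$, Theorem 3.1 then holds with both logarithms in (2) replaced by $1$ (Appendices C and E).

A frequency model can be learned from the simulator class. Suppose some $M\in\mathcal M$ has $\mathrm{KL}(P^{\pi_b}\|M^{\pi_b})\le\kappa_0$. From $N_0$ separate sessions, the progressive mixture rule [3] returns a session law whose expected KL error is at most $\kappa_1=\kappa_0+N_0^{-1}\log|\mathcal M|$. By data processing and Markov's inequality, its state marginals satisfy (A2) with $\kappa=\kappa_1/\zeta$, with probability at least $1-\zeta$.

### 5.3 Chi-Square Coverage

Zou et al. measure coverage by a chi-square divergence. Suppose $\sum_s\rho^\pi_{P,t}(s)^2/\mu_t(s)\le V$ for all $t$. Since $(\rho-C\mu)_+\le\rho^2/(4C\mu)$, condition (10) holds with $C=HV/\delta$. The upper bound therefore applies to such policies with this value of $C$.

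## 6 RELATED WORK

*Policy-dependent world models* are fitted by importance weighting in PDQ [18] and in later offline methods [8, 16]. Ross and Bagnell [13] refit misspecified models using new real interactions. Dann et al. [4] learn a simulator against an adversarial policy. Minimax model learning [15] relies on auxiliary classes of marginal weights and value functions.

The closest work is that of Dong et al. [6], who select a policy and a locally accurate model jointly. They weight the data by a truncated ratio of the model's own frequencies to estimated logging frequencies, and pay a term linear in the total variation error of that estimate. The weight (5) builds on their idea. We add the pairwise overlap, the inflation factor and the blocks, which yield the optimal exponent and remove the need for a frequency estimate at $\varepsilon=0$. Pessimism over surviving models follows Uehara and Sun [14], who assume $P\in\mathcal M$ and allow unrestricted policy classes.

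*Misspecification* has been studied for off-policy linear value estimation [2] and for regression with uniformly bounded error [1]. Rohatgi et al. [12] find a computational trade-off between block length and error amplification for misspecified sequence models. Their data are on-policy, so a constant factor is statistically attainable. Our barrier comes from off-policy data and holds with unlimited computation.

*Lower bounds for offline learning* by Foster et al. [7] and Jia et al. [10] assume realizable value functions. Hiding a latent label among many states, as we do, is a technique used there. Logged actions that erase information also appear in [9, 10]. Our lower bound holds although the learner has a nearly correct model of the target policy's entire session law.

The statistic (8) is a weighted Scheffé test [5]. Combining a marginal weight with a short product of action ratios appears in Yuan et al. [17]. To our knowledge, the exponents (2) and the matching bounds are new.

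## 7 CONCLUSION

We characterized the sample complexity of offline learning with policy-tailored simulators, up to polynomial factors and a constant in the exponent. Exact tailoring can replace global realizability. The value of approximate tailoring depends on where the error is measured and on how well the logged frequencies are known.

The result is statistical. Algorithm 1 enumerates pairs of simulators and computes their state frequencies, and its constants are not optimized. The lower bound needs a large state space, as any such bound must, since small environments can be estimated directly. We have not analyzed the convergence of PDQ's alternating updates.

## APPENDIX

### A Proof of Lemma 3.2

If $L\mu\ge m$, then $\mu\tilde w\ge\min\{\lambda,C\mu\}$. Otherwise the left side of (6) is nonpositive. For the right side, combine $\mu\le Tm+(\mu-Tm)_+$ with $m\tilde w\le L\lambda$ and $\tilde w\le C$.

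For (7), we may assume $\kappa<\infty$. Write $\mathrm{KL}(\mu\|m)=\sum_s m\,\varphi(\mu/m)$, where $\varphi(z)=z\log z-z+1\ge0$.

For $z\le1/e$ we have $\varphi(z)\ge1-2/e>1/4$. Hence the set $\{L\mu<m\}$ has $m$-mass at most $4\kappa$, and $\mu$-mass at most $4\kappa/L$.

Convexity and $\varphi'(T)=\log T$ give $\varphi(z)\ge(z-T)_+\log T$. Hence $\sum_s(\mu-Tm)_+\le\kappa/\log T$. ∎

### B Proof of Proposition 3.3

Fix $\pi$ and a pair consisting of $M_\pi$ and some $Q\in\mathcal M$, in either order. The functions $\lambda_j,g_j,w_j$ do not depend on the order. Define
$$G=\sum_{j,s}\mu_{t_j}(s)w_j(s)g_j(s),\qquad Z=\sum_{j,s}\mu_{t_j}(s)w_j(s)e_j(s).$$

*Step 1: $Z$ is small.* We have $\lambda_j\le\rho^\pi_{M_\pi,t_j}$ and $e_j\le1$. The right side of (6) therefore gives
$$Z\le TL\,E(\pi)+CJ\alpha\le\sigma. \tag{11}$$
This step does not use coverage.

*Step 2: $G$ controls the error of $Q$.* Couple sessions from $M_\pi^\pi$, $Q^\pi$ and $P^\pi$ block by block. While all three agree, draw the next block from $M_\pi$ and couple each of the other two maximally to it. After any disagreement, continue independently.

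Let $a_j(s)$ be the probability that the sessions agree up to time $t_j$ and are then at $s$. It satisfies $a_j\le\min\{\lambda_j,\rho^\pi_{P,t_j}\}$. Given this event, block $j$ contains a disagreement with probability at most $g_j(s)+e_j(s)$. Hence
$$\mathrm{TV}(P^\pi,Q^\pi)\le E(\pi)+\sum_{j,s}\min\{\lambda_j,\rho^\pi_{P,t_j}\}\,g_j. \tag{12}$$
Taking $Q=M_\pi$ shows that $\mathrm{TV}(P^\pi,M_\pi^\pi)\le E(\pi)\le\sigma$.

Now suppose (10) holds. Replacing $\rho^\pi_{P,t_j}$ by $C\mu_{t_j}$ in (12) costs at most $\delta/4$. The terms with $g_j<\delta/(4J)$ contribute at most $\delta/4$, since $\sum_s\lambda_j\le1$. By the left side of (6), the remaining terms sum to at most $G+CJ\alpha$. Thus
$$\mathrm{TV}(P^\pi,Q^\pi)\le G+\delta/2+\sigma. \tag{13}$$

*Step 3: the mean of $Y$.* Let $X_j$ be the $j$-th term of (8), and let $X_j^\circ$ be its conditional mean given the history up to $s_{t_j}=s$. Importance weighting gives
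$$X_j^\circ=w_j(s)\big(P_{j,s}(A_{j,s})-c_{j,s}\big).$$
The first simulator of the pair gives $A_{j,s}$ probability $c_{j,s}-g_j(s)/2$, and the second gives it $c_{j,s}+g_j(s)/2$. The real probability is within $e_j(s)$ of the one given by $M_\pi$. Therefore
$$\mathbb EY\le-G/2+Z\ \text{ for }(M_\pi,Q),\qquad \mathbb EY\ge G/2-Z\ \text{ for }(Q,M_\pi). \tag{14}$$

*Step 4: concentration.* Put $K=CB^kJ/\delta$, so that $|Y|\le K$. The conditional mean of $\omega_j$ is $1$, and $w_j\le(4J/\delta)w_jg_j$. Since $X_j-X_j^\circ$ are martingale differences,
$$\mathbb E\Big(\sum_j(X_j-X_j^\circ)\Big)^2\le\sum_j\mathbb EX_j^2\le CB^k\sum_{j,s}\mu_{t_j}w_j\le4KG.$$
Also $|X_j^\circ|\le\min\{C,\ w_j(g_j/2+e_j)\}$, so
$$\mathbb E\Big(\sum_jX_j^\circ\Big)^2\le CJ(G/2+Z).$$
Together these give $\mathbb EY^2\le9K(G+Z)$.

Let $d=\log(4|\Pi||\mathcal M|/\zeta)$. By Bernstein's inequality, with probability at least $1-2e^{-d}$,
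$$|\bar Y-\mathbb EY|\le\sqrt{\frac{18K(G+Z)d}{N}}+\frac{4Kd}{3N}\le\frac{G+Z}{4}+\frac{20Kd}{N}\le\frac{G+Z}4+\frac{\delta}{40}.$$
The last step uses (3) and $J\le H$. By a union bound, this holds for all $\pi$, all $Q$ and both orders with probability at least $1-\zeta$.

*Step 5: conclusion.* By (9) and (11), $5Z/4\le\delta/40$. On the event of Step 4, (14) then gives
$$\bar Y_\pi(M_\pi,Q)\le\delta/20,\qquad \bar Y_\pi(Q,M_\pi)\ge G/4-\delta/20.$$
The first inequality shows that $M_\pi\in\mathcal V(\pi)$ for every $\pi\in\Pi$. The second shows that $G\le0.4\delta$ whenever $Q\in\mathcal V(\pi)$.

If $\pi$ satisfies (10), then (13) gives $\mathrm{TV}(P^\pi,Q^\pi)\le0.92\delta$ for all $Q\in\mathcal V(\pi)$. Consequently,
$$\eta(\hat\pi)\ge\eta(\hat\pi;M_{\hat\pi})-\sigma\ge\min_{Q\in\mathcal V(\hat\pi)}\eta(\hat\pi;Q)-\sigma\ge\min_{Q\in\mathcal V(\pi)}\eta(\pi;Q)-\sigma\ge\eta(\pi)-\delta.\qquad∎$$

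### C Proof of Theorem 3.1(a)

We first bound $E(\pi)$. Under pseudo tailoring, stepwise coupling bounds $e_j(s)$ by the expected sum of one-step errors in block $j$ under $M_\pi$. Hence $E(\pi)\le\varepsilon$.

Under real tailoring, the laws of $(s_{t_j},y_j)$ under $P$ and $M_\pi$ are within $\varepsilon$, and so are the laws of $s_{t_j}$. The triangle inequality gives $\sum_s\rho^\pi_{M_\pi,t_j}e_j\le2\varepsilon$. Hence $E(\pi)\le2J\varepsilon$.

*The case $\varepsilon=0$.* Here $E(\pi)=0$. Take $L=\infty$, meaning $\tilde w_j=C\mathbf 1\{\lambda_j>0\}$, which does not use $m$. Then $Z=0$, because $e_j=0$ wherever $\lambda_j>0$. Also $\mu\tilde w\ge\min\{\lambda,C\mu\}$ everywhere. Appendix B therefore applies with $\alpha=\sigma=0$.

*The case $k=H$.* There is one block, and it starts at $s_1$. Take $L=T=1$. Then $\alpha=0$ and $\sigma\le2\varepsilon$, so (9) holds.

In the remaining cases, $\varepsilon>0$ and $k<H$. Thus $\theta<1$, and $J\le2H/k$ gives $J\theta\le1/1600$.

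*Real tailoring.* Let $\Lambda=\log(e+C\kappa/\varepsilon)\ge1$, $L=e\Lambda$ and $T=e^{\Lambda/2}$. The inequality $\Lambda^2e^{-\Lambda/2}\le16/e^2$ gives
$$TL\le\frac{16}{e}\cdot\frac{e^\Lambda}{\Lambda}\le16+\frac{6C\kappa}{\varepsilon\Lambda}.$$
By (7), $\alpha\le4\kappa/\Lambda$. Therefore
$$\sigma\le J\Big(32\varepsilon+\frac{16C\kappa}{\Lambda}\Big)\le32J\theta\delta\le\delta/50.$$

*Pseudo tailoring.* Let $\Lambda=\log(\delta/\varepsilon)\ge\log10^4$, $L=\Lambda$ and $T=e^{\Lambda/4}$. Then $TL\varepsilon=\delta\Lambda e^{-3\Lambda/4}\le\delta/100$. By (7), $CJ\alpha\le8CJ\kappa/\Lambda=8J\theta\delta\le\delta/200$. Again (9) holds, and Proposition 3.3 completes the proof. ∎

For the total variation version in Section 5.2, take $L=T=2$ in the last two cases. Then $\alpha\le2\kappa$, and (9) follows in the same way.

### D Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Consider the logger in $P_D$. We claim that a customer who is at a topic always has topic law $U_p$. At entry this follows from
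$$B^{-1}U_0+(1-B^{-1})U_{p'}=U_p.$$
Ordinary steps preserve $U_p$. At a checkpoint a fraction $p$ leaves, the survivors have law $U_0$, and the same identity restores $U_p$.

Thus $\mu_t$ and $m_t$ agree outside the topics. From entry onward, both give the topics the same total mass, of the form $(2/C)(1-p)^j$ with $j\le J$. Since $p\ge\beta$,
$$\mathrm{KL}(\mu_t\|m_t)\le\frac2C\,\mathrm{KL}(U_p\|U_\beta)\le\frac{2p}{C}\log\frac p\beta,\qquad \mathrm{TV}(\mu_t,m_t)\le\frac{2(p-\beta)}{C}.$$

In $P_D$, the policy $\pi^1$ passes the gate, draws from $U_0$ and keeps that topic. Its value is $1$. The logged mass of the liked topics is at least $(2/C)(1-p)^{J+1}\ge(2/C)(1-8\delta)\ge1/C$, so $\pi^1$ is covered. In $M^1$ its frequencies are at most $C/2$ times the logger's. The policy $\pi^0$ goes to *safe*, which has logged mass $1/2$, and both simulators are exact for it.

Now consider an arbitrary policy. It makes at most $H$ draws, and each has law at most twice the logger's conditional topic law. The logged topic mass is at least $1/C$, so the ratio on topics is at most $2CH$. Once *left* is reachable, it has mass at most $2pH$ against logged mass at least $2p/C$. For *out*, the corresponding bounds are $xH$ and $x/4$. The ratios at *gate* and *safe* are at most $C/2$.

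Along real sessions of $\pi^1$ in $P_D$, the only error of $M^0$ is at entry, where it equals $\mathrm{TV}(U_0,U_\beta)=\beta$. Along sessions of $M^0$, the topic lies in $D$ with probability $\beta$, so each checkpoint adds another $\beta$.

Finally, $\Gamma\ge Jp-(Jp)^2/2\ge\frac34Jp\ge4.5\delta$. ∎

*Proof of Lemma 4.2.* The *skeleton* of a session is the session with its topic names erased. It determines the times at which topics are drawn. Its law under $P_D$ does not depend on $D$, so the $N$ skeletons are independent even when $D$ is random.

Couple the items and the first two stages in the two environments. Condition on the items and on survival up to a checkpoint. In $M^1$ the customer leaves there with probability $p$. In $P_D$ there are two cases:

- If an ordinary step of this round used item $0$, the current topic is a fresh draw from $U_p$. The probability of leaving is again $p$.
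- Otherwise the probability is $p'$ or $0$, according to the item at the preceding checkpoint or entry. Both values are within $p$ of $p$.

The second case occurs with probability $B^{-r}$, and the gate is passed with probability $2/C$. The two skeletons can therefore be coupled to differ with probability at most $(2/C)JpB^{-r}\le14\delta/(CB^r)$.

Now condition on all $N$ skeletons. The remaining data form a list of at most $NH$ drawn topics. In both experiments, its law is invariant under permutations of the topic names. Conditional on having no repeats, it is therefore uniform over lists of distinct topics.

Any two entries coincide with probability at most $1/(\beta n)$. For $P_D$, this follows by conditioning further on $D$ and on which draws lie in $D$: the draws are then independent and uniform on sets of size at least $\beta n$. The two conditional laws are thus within $(NH)^2/(\beta n)$. Adding the two contributions proves the lemma. ∎

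### E Proof of Theorem 3.1(b)

Since $\theta>0$, we have $\varepsilon>0$. If $\kappa=\infty$, read the choices below as $p=\delta$; then (A2) is vacuous.

*Real tailoring.* Let $\Lambda=\log(e+C\kappa/\varepsilon)$ and take
$$\beta=1/\lceil1/\varepsilon\rceil\in[\varepsilon/2,\varepsilon],\qquad p=\min\big\{\delta,\ \max\{\beta,\ C\kappa/(2\Lambda)\}\big\}.$$
If $p=\beta$, the KL bound in Lemma 4.1 is zero. Otherwise $p\le C\kappa/(2\Lambda)$ and $p/\beta\le C\kappa/\varepsilon$, so that bound is at most $\kappa$.

*Pseudo tailoring.* Let $\Lambda=\log(\delta/\varepsilon)$ and take
$$p=\min\{\delta,\ C\kappa/(4\Lambda)\},\qquad \beta=1/\lceil(J+1)/\varepsilon\rceil.$$
Then $(J+1)\beta\le\varepsilon$, and $\beta\le p$ because $Jp\ge6\delta$. Also $p/\beta\le2p(J+1)/\varepsilon\le16\delta/\varepsilon$. Hence $\log(p/\beta)\le2\Lambda$, and the KL bound is again at most $\kappa$.

In both cases, (A1)–(A3) hold for every $P_D$ by Lemma 4.1, and they hold trivially for $M^1$. For the total variation version in Section 5.2, set $\Lambda=1$ in these choices and use the bound on $\mathrm{TV}(\mu_t,m_t)$ from Appendix D.

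In all cases $p\ge\theta\delta/4$, so $J\le7\delta/p\le28/\theta$. Take
$$r=\lfloor H/(2J)\rfloor-1\ \ge\ \theta H/56-2\ \ge\ 0.$$
The four stages use at most $H/4+3+H/2\le H$ steps. Choose $n$ to be a multiple of $1/\beta$, large enough that $(NH)^2/(\beta n)\le1/4$ for every $N$ satisfying (4).

By Lemma 4.2, the two laws of the logs are within $14/60+1/4<1/2$. Every test between them therefore errs with probability greater than $1/4$, either under $M^1$ or under some $P_D$.

It remains to turn a learner into a test. An estimate of $\eta(\pi^1)$ within $\delta$ identifies the case, since the two values differ by $\Gamma>4\delta$. For policy learning, let $q$ be the probability that the output policy starts with item $1$. Its regret is at least $(1-q)\Gamma/2$ in $P_D$ and at least $q\Gamma/2$ in $M^1$. Regret at most $\delta<\Gamma/4$ forces $q>1/2$ in the first case and $q<1/2$ in the second, which again identifies the case. ∎
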